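# Distribution-Free Stable Clustering via Geometric Peeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering algorithm is stable if two runs on independent samples return nearly the same output. Known stability guarantees for $k$-means either restrict the distribution or let the runs share a random seed. We determine how many centers are needed to compete with the optimal $k$-means cost and be stable on every distribution in the unit ball of $\mathbb R^d$, with no shared seed. The answer is about $kd$. Any stable learner with $m$ centers has approximation ratio $\Omega(\min\{k,kd/m\}^2)$, regardless of its sample size. Conversely, for each fixed $\eta>0$, a constant ratio is attainable with $\tilde O(k^{1+\eta}d)$ centers, using polynomially many samples and operations. We also match the lower bound, up to logarithmic factors, for all budgets $m$ above $k$ times a squared logarithm.

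## I. Introduction

Center-based clustering summarizes a population by a few representative points. For a distribution $\mu$ on $\mathbb R^d$, the $k$-means problem is

$$\mathrm{OPT}_k(\mu)=\min_{|Z|\le k}\int \mathrm{dist}(x,Z)^2\,d\mu(x).\tag{1}$$

The distribution is seen only through a sample, and the summary is credible only if a second sample leads to nearly the same one. This property, known as *stability*, is a standard validation criterion [1].

Solving (1) on the sample does not provide it. The empirical solution converges when the optimum is unique [2], and quantitative guarantees hold under margin conditions [3]. However, symmetries of $\mu$ cause instability [4]. For finitely supported $\mu$, stability is equivalent to uniqueness of the optimum [5], and there is no distribution-free rate [6]. Replicable clustering [7], [8] avoids such assumptions by giving both runs the same random seed, drawn independently of $\mu$. These works leave a basic question open: can clustering be accurate and stable on *every* distribution when the runs share no randomness?

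We answer this question in the bicriteria setting, where the learner may output $m\ge k$ centers and is compared with (1). A fixed fine grid is stable, but has exponentially many centers in $d$. We show that, once $m/k$ exceeds a squared logarithm, the best ratio of a stable learner is

$$\tilde\Theta\Big(1+\min\{k,\;kd/m\}^2\Big).\tag{2}$$

The paper makes three contributions.

First, we prove the lower bound in (2) for arbitrary randomized learners. In particular, a constant ratio requires $\Omega(kd)$ centers.

Second, we give an efficient stable learner with a constant ratio and $\tilde O(k^{1+\eta}d)$ centers. Its soft partition of the space is also stable, uniformly over all points. We know of no earlier learner that is stable in this sense with a constant ratio and a budget polynomial in $k$ and $d$.

Third, we show how to fuse centers stably, which gives the upper bound in (2) for smaller budgets.

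The closest statistical work is [8]. It obtains exactly equal partitions into $k$ clusters, but uses a shared seed and quasi-polynomially many samples. The closest geometric work concerns Lipschitz retractions from $n$-point sets to $k$-point sets. There, [9] derives lower bounds from the topology of the circle, and [10] gives constructions whose constant is linear in $n$. These results involve neither sampling nor additional centers. Sketches for clustering are studied in [17], [18], with the goal of compression.

Several of our tools have earlier origins. Topological lower bounds for replicability appear in [11], [12]. Removing a constant fraction of the mass in each round, and the accounting of its cost, follow successive sampling [13]. Our filters adapt the lattices of balls of [14] and the locality-sensitive filters of [15]. Using one random design to isolate and peel the heavy parts of every input is an idea from sparse recovery [16]. The fusion step is in the spirit of [10].

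**Paper organization.** Section II defines the model. Section III states the results and proves the lower bound. Section IV develops the main algorithm, and Section V treats smaller budgets. Section VI concludes, and the appendix constructs the filters.

**Notation.** We write $B(x,r)$ for a closed Euclidean ball, $\mathbb B=B(0,1)$, and $W_2$ for the quadratic Wasserstein distance. We set $\mathrm{clip}(u)=\min\{1,\max\{0,u\}\}$ and $\ell=\ln(2kd/\varepsilon)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$. The letters $c,C$ denote positive absolute constants that may change between lines.

## II. Problem formulation

The only condition on the data is the following.

**Assumption 1.** The distribution $\mu$ is a Borel probability measure on $\mathbb B$.

A *learner with budget $m$* is a measurable, possibly randomized, map from $n$ i.i.d. samples to a probability measure $\nu$ on $\mathbb B$ with at most $m$ atoms. The atoms are the centers, and their masses are the cluster sizes.

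**Definition 1.** Let $\alpha\ge1$ and $\varepsilon\in(0,1/2)$. A learner is *$(\alpha,\varepsilon)$-stable* if, for every $\mu$, the outputs $\nu,\nu'$ of two independent runs satisfy

$$\mathbb E\,W_2^2(\mu,\nu)\le\alpha\,\mathrm{OPT}_k(\mu)+\varepsilon,\qquad \mathbb E\,W_2^2(\nu,\nu')\le\varepsilon.\tag{3}$$

The quantity $W_2^2(\mu,\nu)$ is at least the usual $k$-means cost of the centers, with equality when the masses are those of the Voronoi cells. Charging it prevents a learner from hiding useful but unstable centers behind negligible masses.

## III. Theoretical guarantees for stable clustering

We begin with the lower bound.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $m\ge k$ and $\varepsilon\le c/m^3$, then every $(\alpha,\varepsilon)$-stable learner with budget $m$ satisfies*

$$\alpha\ge c\,\min\{k,\;kd/m\}^2.$$

**Remark 1.** The sample size and running time are unrestricted. The second condition in (3) is used only through its consequence $\mathbb E\int\mathrm{dist}(y,\operatorname{supp}\nu)^2\,d\nu'(y)\le\varepsilon$.

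The proof needs a fact about trigonometric moments. Define $\phi_l(re^{\mathrm i\theta})=r^2e^{\mathrm il\theta}$.

**Lemma 1.** *Let $\lambda$ be a boundedly supported probability measure on $\mathbb C$ with $\int\phi_l\,d\lambda=0$ for $l=1,\dots,q-1$. If a nonempty set $Z\subset\mathbb C$ has fewer than $q$ nonzero elements, then*

$$\int|w|^2\,d\lambda\le q^3\int\mathrm{dist}(w,Z)^2\,d\lambda.$$

*Proof.* Let $\Phi(re^{\mathrm i\theta})=r(1,e^{\mathrm i\theta},\dots,e^{\mathrm i(q-1)\theta})$. Each coordinate is $q$-Lipschitz, so $\Phi$ is $q^{3/2}$-Lipschitz. The hypothesis gives $\int\Phi\Phi^*d\lambda=(\int|w|^2d\lambda)I$. Since $\Phi(0)=0$, some unit vector $a\in\mathbb C^q$ is orthogonal to $\Phi(Z)$. Then $\int|w|^2d\lambda=\int|a^*\Phi|^2d\lambda$, and $|a^*\Phi(w)|\le q^{3/2}\mathrm{dist}(w,Z)$. ∎

We can now establish the lower bound.

*Proof of Theorem 1.* Since $\alpha\ge1$, we may assume $d\ge4$. Put $q=\min\{\lfloor d/2\rfloor,4m\}$ and $t=\lceil4m/q\rceil$. Then $tq\le8m$ and $k/t\ge\frac1{20}\min\{k,kd/m\}$. It suffices to prove $\alpha\ge(k/t)^2/200$, and for this we may assume $t\le k$.

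*The hard family.* Let $R=1/(4t)$ and $\sigma=Rt/(10k)$. Place $o_1,\dots,o_t$ on a line in $B(0,1/2)$, with spacing $4R$. The open balls $U_j$ of radius $2R$ around these points are disjoint.

Identify a subspace of $\mathbb R^d$ with $\mathbb C^q$. For a tuple $z=(z_1,\dots,z_t)$ of unit vectors in $\mathbb C^q$, let $\mu_z$ be the law of

$$o_j+Re^{\mathrm i\theta}z_j+\sigma\xi,$$

where $j$, $\theta$ and $\xi\in\mathbb B$ are independent and uniform. Placing $\lfloor k/t\rfloor$ equally spaced centers on each circle gives

$$\mathrm{OPT}_k(\mu_z)\le(2\pi Rt/k+\sigma)^2\le41R^2t^2/k^2.\tag{4}$$

Let $F:\mathbb R^d\to\mathbb R^d$ preserve directions and replace the norm $r$ by $\min\{r,(2R-r)_+\}$. This map is 1-Lipschitz. Define $p_j(y)=\langle F(y-o_j),z_j\rangle$, using the Hermitian product of the $\mathbb C^q$ components. Then $p_j$ is 1-Lipschitz, vanishes outside $U_j$, and has modulus $R$ on the $j$-th circle.

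*Choosing a member.* Let $\bar\nu_z=\mathbb E\nu$ be the mean output on $\mu_z$, and set

$$f_{jl}(z)=\int\phi_l(p_j(y))\,d\bar\nu_z(y),\qquad 1\le j\le t,\quad 1\le l<q.$$

The noise $\xi$ makes $z\mapsto\mu_z$ continuous in total variation. Hence so is $z\mapsto\bar\nu_z$, and $f$ is continuous.

Multiplying $z_j$ by $e^{\mathrm i\theta}$ preserves $\mu_z$ and multiplies $f_{jl}$ by $e^{-\mathrm il\theta}$. Thus $f$ is a section of $\bigoplus_{j,l}\mathcal L_j^{\otimes l}$ over $(\mathbb{CP}^{q-1})^t$, where $\mathcal L_j$ is the tautological line bundle of the $j$-th factor. The cohomology ring of the base is $\mathbb Z[x_1,\dots,x_t]/(x_1^q,\dots,x_t^q)$, with $x_j=c_1(\mathcal L_j)$. By the Whitney formula, the top Chern class of the bundle is

$$\prod_{j=1}^t(q-1)!\,x_j^{q-1}\ne0.$$

A complex vector bundle with a nowhere-zero section has vanishing top Chern class [19]. Therefore $f(z)=0$ for some $z$, which we now fix.

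*Bounding the cost.* Let $E_j$ be the event that $\nu$ has fewer than $q$ atoms in $U_j$. Since $\sum_j\Pr(E_j^c)\le m/q\le t/4$, the set $\mathcal J=\{j:\Pr(E_j)\ge1/2\}$ has at least $t/2$ elements.

On $E_j$, Lemma 1 with $Z=p_j(\operatorname{supp}\nu)$ gives

$$\int|p_j|^2d\bar\nu_z\le q^3\int\mathrm{dist}(y,\operatorname{supp}\nu)^2\,d\bar\nu_z(y).$$

By (3), the right side has expectation at most $q^3\varepsilon$. The left side is deterministic, so it is at most $2q^3\varepsilon$ for $j\in\mathcal J$.

For small $c$, the 1-Lipschitz function $\Theta=\max_{j\in\mathcal J}|p_j|$ therefore satisfies

$$\int\Theta^2d\bar\nu_z\le2tq^3\varepsilon=32R^2(tq)^3\varepsilon\le\frac{R^2}{100},\qquad \int\Theta^2d\mu_z\ge\frac{(R-\sigma)^2}{2}\ge0.4R^2.$$

Convexity of $W_2^2$ now yields

$$\mathbb E\,W_2^2(\mu_z,\nu)\ge W_2^2(\mu_z,\bar\nu_z)\ge(\sqrt{0.4}-0.1)^2R^2\ge R^2/4.$$

Combining this with (3), (4) and $\varepsilon\le R^2/100$ gives $\alpha\ge(k/t)^2/200$. ∎

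The next two theorems show that this obstruction is essentially the only one.

**Theorem 2.** *For every $\eta\in(0,1/4]$ and $\varepsilon\in(0,1/2)$, there is a deterministic $(\alpha,\varepsilon)$-stable learner with*

$$\alpha=O\big(\eta^{-2}\ln(1/\eta)\big),\qquad m=O\big(k^{1+4\eta}d\,\ell^4\big).$$

*Its sample size and number of arithmetic operations are polynomial in $k$, $d$ and $1/\varepsilon$.*

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ and $m\ge Ck\ell^2$, there is an $(\alpha,\varepsilon)$-stable learner with budget $m$ and*

$$\alpha=\tilde O\big(1+\min\{k,\;kd/m\}^2\big).$$

*Its sample size and number of arithmetic operations are polynomial in $k$, $d$ and $1/\varepsilon$.*

**Remark 2.** Both learners use a fixed table of polynomial size, which depends only on the parameters and is obtained by the probabilistic method. One table works for all distributions, including those chosen with knowledge of it. This distinguishes it from a shared seed.

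## IV. Algorithm for stable clustering

The table describes a family of sets, which we call *filters*. Whenever a measure has substantial mass near $k$ points, many filters see mostly a single small region. The following lemma makes this precise and is proved in the appendix.

**Lemma 2.** *Let $\eta\in(0,1/4]$ and $\Delta\ge2$. There are Borel sets $A_1,\dots,A_N\subset\mathbb R^d$, with polynomial-time membership tests, and positive numbers $D,L,\tau$ satisfying*

$$N\le Ck^{1+4\eta}d\ln^2(2kd\Delta),\qquad 1\le L\le C\eta^{-1}\sqrt{\ln(1/\eta)},\qquad c/k^2\le\tau\le1/k,$$

*for which the following hold.*

*(a) Each point of $B(0,\Delta)$ lies in at most $6D$ filters.*

*(b) Let $\pi$ be a probability measure on $B(0,\Delta)$. Let $Y$ be a union of at most $k$ unit balls centered in $B(0,\Delta)$, with $\pi(Y)\ge1/4$. Then*

$$\sum_i\int_{A_i\cap Y}\left(\frac{2\pi(A_i\cap B(x,L))}{\pi(A_i)+\tau}-1\right)_+d\pi(x)\ge\frac D{64}.$$

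Fix an accuracy $\varepsilon_0\le1/4$ and take the filters for $\Delta=\varepsilon_0^{-1/2}$. We use the scales $r_a=2^a\sqrt{\varepsilon_0}$ for $a=0,\dots,S$, where $S$ is the first index with $r_S\ge2$. Put $c_*=1/768$ and $J=\lceil(2/c_*)\ln(1/\varepsilon_0)\rceil$.

Algorithm 1 is defined for any probability measure $\mu$ on $\mathbb B$. The learner applies it to the empirical measure.

---

**Algorithm 1: Geometric peeling**

Set $w_0\equiv1$. For $j=0,\dots,J-1$:

(S1) Put $M_j=\int w_j\,d\mu$ and $\pi_j=w_j\mu/M_j$.

(S2) For each scale $a$ and filter $i$, define

$$h_a(x)=\mathrm{clip}\big(8k\,\pi_j(B(x,2r_a))-1\big),$$

$$\lambda_{ai}(x)=\frac{h_a(x)\,\mathbf 1_{r_aA_i}(x)}{12D}\;\mathrm{clip}\left(\frac{2\pi_j(r_aA_i\cap B(x,Lr_a))}{\pi_j(r_aA_i)+\tau}-1\right).$$

(S3) Put $q_a=\sum_i\lambda_{ai}$ and $Q_a=\int q_a\,d\pi_j$. Set $\gamma_0=1$ and, for $a\ge1$,

$$\gamma_a=\mathrm{clip}\Big(2-\frac{2}{c_*}\max_{a'<a}Q_{a'}\Big).$$

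(S4) Put $q=\max_a\gamma_aq_a$ and $w_{j+1}=(1-q)w_j$. With $0/0=0$, set

$$\kappa_{jai}=w_j\,q\,\frac{\gamma_a\lambda_{ai}}{\sum_{a',i'}\gamma_{a'}\lambda_{a'i'}}.$$

The *labels* $g$ are the triples $(j,a,i)$ and one more label $*$, with $\kappa_*=w_J$. Compute

$$v_g=\int\kappa_g\,d\mu,\qquad s_g=\int x\,\kappa_g\,d\mu,\qquad y_g=s_g/v_g,$$

and return $\mathcal A(\mu)=\sum_gv_g\delta_{y_g}$.

---

Here $w_j(x)$ is the fraction of the point $x$ that is still unassigned. In (S2), a filter accepts $x$ only if most of its mass lies near $x$. The gates $\gamma_a$ close the larger scales once a smaller scale accepts enough mass.

By Lemma 2(a), $0\le q\le1/2$. Hence $M_j\ge2^{-J}$, and the functions $\kappa_g$ form a soft partition of $\mathbb B$.

We first bound the cost.

**Lemma 3.** *For every input $\mu$, the set $\{\kappa_{jai}>0\}$ has diameter at most $2Lr_a$. Moreover, $v_*\le\varepsilon_0$ and*

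$$\sum_{j,a,i}v_{jai}\,r_a^2\le8\,\mathrm{OPT}_k(\mu)+\varepsilon_0.\tag{5}$$

*Consequently, $W_2^2(\mu,\mathcal A(\mu))\le32L^2\,\mathrm{OPT}_k(\mu)+8L^2\varepsilon_0$.*

*Proof.* If $\lambda_{ai}$ is positive at $x$ and at $x'$, then the balls of radius $Lr_a$ around them each contain more than half of the mass of $r_aA_i$. They therefore intersect, which gives the diameter bound.

Let $Z\subset\mathbb B$ be optimal in (1), and write $\rho(x)=\mathrm{dist}(x,Z)$. In round $j$, let $a_j$ be the first scale with $\pi_j(\rho\le r_{a_j})\ge1/2$. It exists because $r_S\ge2$.

Let $Y$ be the union of those balls $B(z,r_{a_j})$, $z\in Z$, that have $\pi_j$-mass at least $1/(4k)$. Then $\pi_j(Y)\ge1/4$ and $h_{a_j}=1$ on $Y$. After rescaling by $r_{a_j}$, Lemma 2(b) gives $Q_{a_j}\ge c_*$.

It follows that $\gamma_a=0$ for $a>a_j$. Also, the first scale with $Q_a\ge c_*/2$ has $\gamma_a=1$. Thus $M_{j+1}\le(1-c_*/2)M_j$, and $v_*=M_J\le\varepsilon_0$.

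Let $\rho^\downarrow$ be the nonincreasing rearrangement of $\rho$ under $\mu$, so that $\int_0^1(\rho^\downarrow)^2=\mathrm{OPT}_k(\mu)$. If $a_j>0$, minimality and $w_j\le1$ give $\mu(\rho>r_{a_j}/2)>M_j/2$. In that case $r_{a_j}\le2\rho^\downarrow(u/2)$ for all $u\le M_j$. The left side of (5) is therefore at most

$$\sum_j(M_j-M_{j+1})r_{a_j}^2\le\varepsilon_0+4\int_0^1\rho^\downarrow(u/2)^2\,du\le\varepsilon_0+8\,\mathrm{OPT}_k(\mu).$$

For the last claim, transport each measure $\kappa_g\mu$ to its mean $y_g$. ∎

We next compare the run on $\mu$ with the run on the empirical measure $\hat\mu$. Quantities from the latter carry hats. The main point is that each round amplifies errors by only an absolute constant.

**Lemma 4.** *Let $\delta\in(0,1)$. For a sample size polynomial in $k,d,1/\varepsilon_0,1/\delta$, with probability at least $1-\delta$, all labels satisfy*

$$\sup_{\mathbb B}|\hat\kappa_g-\kappa_g|\le\delta,\qquad|\hat v_g-v_g|\le\delta,\qquad\|\hat s_g-s_g\|\le\delta.$$

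*Proof.* Let $\mathcal F$ consist of the following functions from all rounds of the run on $\mu$: $w_j$, $w_j\mathbf 1_{r_aA_i}$, $w_jq_a$, $\kappa_g$, and the coordinates of $x\kappa_g$. This family is deterministic, has polynomial size, and is bounded by 1.

Euclidean balls have VC dimension $d+1$. Symmetrization, contraction and the VC bound [20] give, for each $f\in\mathcal F$,

$$\mathbb E\sup_{E\text{ a ball}}\Big|\int_Ef\,d(\hat\mu-\mu)\Big|\le C\sqrt{d/n}.$$

So, for any $\delta_1>0$, all these deviations are at most $\delta_1$ except with probability $C|\mathcal F|\sqrt{d/n}/\delta_1$. We work on this event.

Put $e_j=\sup_{\mathbb B}|\ln(\hat w_j/w_j)|$ and $\delta_2=2^J\delta_1/\tau$. Suppose that $\beta=e_j+\delta_2$ is below a small absolute constant. Since $M_j\ge2^{-J}$, every ball $E$ and every $f\in\{1,\mathbf 1_{r_aA_i},q_a\}$ satisfy

$$\Big|\int_Ef\,d\hat\pi_j-\int_Ef\,d\pi_j\Big|\le C\beta\Big(\int_Ef\,d\pi_j+\tau\Big).\tag{6}$$

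We follow this error through the round.

- If $8k\pi_j(B(x,2r_a))\ge3$, then $h_a(x)=\hat h_a(x)=1$. Otherwise (6) and $k\tau\le1$ give $|\hat h_a(x)-h_a(x)|\le C\beta$.
- In the ratio in (S2), the numerator and denominator each change by at most $C\beta$ times the denominator. The ratio is at most 2, so it changes by at most $C\beta$.
- Hence $|\hat\lambda_{ai}-\lambda_{ai}|\le C\beta\,\mathbf 1_{r_aA_i}/D$. Lemma 2(a) gives $\sum_i|\hat\lambda_{ai}-\lambda_{ai}|\le C\beta$.
- By (6), each $Q_a$ changes by at most $C\beta$. Maxima and clipping are 1-Lipschitz, so the same holds for $\gamma_a$ and $q$.

Since $q,\hat q\le1/2$, we obtain $e_{j+1}\le C(e_j+\delta_2)$. As $e_0=0$, induction gives $e_j\le C^J\delta_2$ for all $j$, provided this quantity is small.

Write $\mathbf z=(\gamma_a\lambda_{ai})_{a,i}$ and $\|\mathbf z\|_*=\max_a\sum_i|z_{ai}|$. Then $\kappa_{j\cdot\cdot}=w_j\,\mathbf z\|\mathbf z\|_*/\|\mathbf z\|_1$. The map $\mathbf z\mapsto\mathbf z\|\mathbf z\|_*/\|\mathbf z\|_1$ is 3-Lipschitz in $\ell_1$, because $\|\cdot\|_*\le\|\cdot\|_1$. Thus $\sup|\hat\kappa_g-\kappa_g|\le(S+1)C^J\delta_2$. The errors in $v_g$ and $s_g$ exceed this by at most $\sqrt d\,\delta_1$.

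Finally, $C^J=\varepsilon_0^{-O(1)}$, so an inverse polynomial $\delta_1$ suffices. ∎

*Proof of Theorem 2.* We may assume $\eta\ge1/(4\ln(3k))$, since smaller values do not improve the budget by more than a constant. Take $\varepsilon_0=\varepsilon/(32L^2)$. The number of labels is $m=J(S+1)N+1=O(k^{1+4\eta}d\ell^4)$.

On the event of Lemma 4, the identity $v_g(y_g-\hat y_g)=s_g-\hat s_g+(\hat v_g-v_g)\hat y_g$ gives

$$v_g\|y_g-\hat y_g\|\le2\delta.\tag{7}$$

Matching equal labels then gives $W_2^2(\mathcal A(\mu),\mathcal A(\hat\mu))\le8m\delta$. Off this event, the squared distance is at most 4. With $\delta=\varepsilon/(48m)$, we obtain

$$\mathbb E\,W_2^2(\mathcal A(\mu),\mathcal A(\hat\mu))\le\varepsilon/4.\tag{8}$$

Since $\mathcal A(\mu)$ is deterministic, (8) and Lemma 3 imply (3) with $\alpha=64L^2$. On $\hat\mu$, all integrals are finite sums and all functions are needed only at the sample points. The number of operations is therefore polynomial. ∎

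## V. Smaller budgets through fusion

To use fewer centers, we try to fuse neighboring ones. If fusion moves a center far, that center must lie on a long chain. Long chains can be covered by few large balls, so Algorithm 1 can handle them with a smaller value of $k$.

*Proof of Theorem 3.* Let $K\in[1,25k]$ be a parameter, and let $\varepsilon_0$ be a sufficiently large constant power of $\varepsilon/(2kd)$. We first construct a deterministic target $\nu^\star$ from $\mu$, and then show how to estimate it.

*Initial centers.* Run Algorithm 1 with $\eta=1/4$, so that $L=O(1)$. Let $m_1$ be its number of labels. Call the labels with a common pair $(j,a)$ a *group*. There are $P=J(S+1)=O(\ell^2)$ groups.

If $h_a(x)>0$, then $B(x,2r_a)$ has $\pi_j$-mass greater than $1/(8k)$. By packing, $\{h_a>0\}$ is covered by $8k$ balls of radius $4r_a$. By Lemma 3, the centers of positive mass in a group thus split into at most $8k$ *classes*, each of diameter at most $b_a=(4L+8)r_a$. This holds for every input measure.

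*Fusion.* Put $\tau_0=\varepsilon_0/(3m_1)$. For $s\in[1,2]$, let $H_s$ be the graph on the labels of a group with $v_g\ge(3-s)\tau_0$, where $g,g'$ are adjacent if $\|y_g-y_{g'}\|\le sb_a$. For $v_g\ge2\tau_0$, define

$$u_g=\int_1^2\operatorname{mean}\{y_{g'}:g'\text{ is in the component of }g\text{ in }H_s\}\,ds.$$

Two such labels in one class are adjacent for every $s$. Hence $u_g$ takes at most $8k$ values in each group.

For $g\ne*$, set $\tilde v_g=(v_g-3\tau_0)_+$. Whenever $u_g$ is defined, set

$$\beta_g=\mathrm{clip}\Big(\frac{\|u_g-y_g\|}{Kb_a}-1\Big).$$

Define a measure $\nu_F$, a number $\omega$ and a probability measure $\pi$ by

$$\nu_F=\sum_g\tilde v_g(1-\beta_g)\delta_{u_g},\qquad \omega\pi=\sum_g\tilde v_g\beta_g\delta_{y_g}+\Big(1-\sum_g\tilde v_g\Big)\delta_0,$$

where the sums run over $\tilde v_g>0$. The last coefficient lies in $[3\tau_0,2\varepsilon_0]$. Mass placed in $\nu_F$ moves by at most $2Kb_a$. With $O_*=\mathrm{OPT}_k(\mu)+\varepsilon_0$, Lemma 3 gives

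$$W_2^2(\mu,\nu_F+\omega\pi)\le CK^2O_*.\tag{9}$$

*Long chains.* Suppose $\beta_g>0$. Then some path of centers in the group starts at $y_g$, has steps at most $2b_a$, and leaves $B(y_g,Kb_a)$. For the vertices $y$ before its first exit, the intervals $[\|y-y_g\|,\|y-y_g\|+2b_a]$ cover $[0,Kb_a]$. The intervals from one class lie in an interval of length $3b_a$. So the ball $B(y_g,Kb_a)$ meets at least $K/3$ classes.

Two such balls whose centers are more than $3Kb_a$ apart meet no common class. Hence, in each group, the centers with $\beta_g>0$ are covered by $\lfloor24k/K\rfloor$ balls of radius $3Kb_a$. With $k'=P\lfloor24k/K\rfloor+1$, inequality (5) gives

$$\omega\,\mathrm{OPT}_{k'}(\pi)\le CK^2O_*.\tag{10}$$

If $K>24k$, then $\pi=\delta_0$, and we put $\nu^\star=\nu_F+\omega\delta_0$.

Otherwise, let $\sigma=\sqrt{\varepsilon_0}$, and let $\pi^\sigma$ be the law of $(1-\sigma)y+\sigma\xi$, where $y\sim\pi$ and $\xi$ is uniform in $\mathbb B$. Note that $W_2(\pi,\pi^\sigma)\le2\sigma$. Let $\mathcal A'$ be the map of Theorem 2 for $k'$ clusters, accuracy $\varepsilon_0$ and $\eta=1/(4\ln(3k'))$. It has ratio $O(\ell^3)$ and uses $O(kd\ell^6/K)$ centers. Put

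$$\nu^\star=\nu_F+\omega\,\mathcal A'(\pi^\sigma).$$

In both cases, (9) and (10) give $W_2^2(\mu,\nu^\star)\le C\ell^3K^2O_*$. Choose $K=\min\{25k,\,1+Ckd\ell^6/m\}$. Since $m\ge Ck\ell^2$, the construction uses at most $m$ centers on every input. It has the claimed ratio, and its additive error is at most $\varepsilon/4$ by the choice of $\varepsilon_0$.

*Estimation.* The learner performs this construction starting from $\hat\mu$. It evaluates $\mathcal A'$ on $n_2$ independent draws from its own measure $\hat\pi^\sigma$, where $n_2$ is the sample size of Theorem 2 for $\mathcal A'$.

Apply Lemma 4 with $\delta\le\tau_0/2$. Below, "small" means at most $\delta$ times a fixed polynomial in $k,d,1/\varepsilon$.

By (7), a label with mass at least $\tau_0$ in either run has a small change in its center. Each vertex and edge of $H_s$ is governed by a threshold in $s$, and each threshold moves by a small amount. So $H_s=\hat H_s$ outside a set of values $s$ of small measure.

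A label with $\tilde v_g>0$ in either run has mass at least $2\tau_0$ in both. Its values $u_g$ and $\beta_g$ therefore change by small amounts. Since $\omega\ge3\tau_0$, the weights and locations in $\nu_F$ and $\pi$ also change by small amounts.

Uniform measures on balls of radius $\sigma$ whose centers are $r$ apart have total variation distance at most $dr/\sigma$. Thus the total variation distance between $\hat\pi^\sigma$ and $\pi^\sigma$ is small. As $n_2$ does not depend on $\delta$, an inverse polynomial $\delta$ lets us couple the $n_2$ draws with a sample from $\pi^\sigma$, with failure probability at most $\varepsilon_0$.

Applying (8) to $\mathcal A'$ shows that the output $\nu$ satisfies $\mathbb E\,W_2^2(\nu,\nu^\star)\le C\varepsilon_0\le\varepsilon/4$. Both conditions in (3) follow from the triangle inequality, and every step uses polynomially many operations. ∎

## VI. Conclusion

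Accurate clustering can be stable on every bounded distribution without a shared seed, at the price of about $kd$ centers. More generally, for $m\ge Ck\ell^2$ and $\varepsilon\le c/m^3$, the best ratio is given by (2). Our upper bounds do not cover smaller budgets, and we have not optimized the logarithmic factors or the large polynomial exponents. We do not know whether a constant ratio is possible with $\tilde O(kd)$ centers, or whether the filters can be made explicit.

## Appendix: Construction of the filters

*Proof of Lemma 2.* Put $\delta=1/512$ and $\ell_0=\ln(2kd\Delta)$. We choose absolute constants in the following order: $c_0$ small, $C_1$ large, and $C_2$ large. Set

$$p=(c_0/k)^{1/(1-2\eta)},\qquad b=\lceil\ln(1/p)\rceil,\qquad \Lambda=e^{1+\eta b}\le e^2p^{-\eta},$$

$$N=\lceil C_2d\ell_0^2/p\rceil,\qquad D=pN,\qquad\tau=\delta p,$$

$$\Gamma=C_1/\eta,\qquad L=1+\Gamma\sqrt{\ln(3/\eta)}.$$

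Since $1/(1-2\eta)\le1+4\eta\le2$, these parameters have the stated sizes.

*The random sets.* Let $V(r)$ be the volume of $\{v\in[-\frac12,\frac12]^b:\|v\|\le r\}$. Scaling gives $V(ur)\le u^bV(r)$ for $u\ge1$. Choose $R$ with $V(R)=p$. From $e^{-b}\le p\le(2\pi eR^2/b)^{b/2}$ we get $R\ge\sqrt b/12$.

Draw independent standard Gaussian matrices $G_i\in\mathbb R^{b\times d}$ and uniform shifts $u_i\in[0,1]^b$. Define

$$T_i(x)=\mathrm{dist}(G_ix/\Gamma+u_i,\mathbb Z^b),\qquad A_i=\{x:T_i(x)\le R\}.$$

For fixed $x$, the point $G_ix/\Gamma+u_i$ is uniform modulo $\mathbb Z^b$ and independent of $G_i$. In particular, $\Pr(T_i(x)\le r)=V(r)$.

*Uniform properties.* By Markov's inequality, with probability at least $0.9$ we have $\|G_i\|\le\sqrt{10Nbd}$ for all $i$. Take a net of $B(0,\Delta)$ with mesh $\zeta=1/(12b\sqrt{10Nbd})$ and at most $e^H$ points, where $H=d\ln(3\Delta/\zeta)\ge4$. Write $x'$ for a net point nearest to $x$. On this event, $|T_i(x)-T_i(x')|\le R/b$. Taking $C_2$ large makes $H\ell_0/D$ smaller than any prescribed constant.

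A binomial variable $X$ satisfies $\Pr(X\ge2\mathbb EX+u)\le e^{-u}$ and $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. Union bounds over the net give three properties, for all points of $B(0,\Delta)$.

**(P1)** *Every point lies in at least $D/8$ and at most $6D$ filters.*

This follows from $V((1-1/b)R)\ge p/4$ and $V((1+1/b)R)\le ep$, with $u=2H$. It proves part (a).

**(P2)** *For each $z$ there is a set $I(z)$ of at most $3\Lambda D$ indices such that every $x$ with $\|x-z\|\le1$ lies in at most $\delta D$ filters $A_i$ with $i\notin I(z)$.*

Take $I(z)=\{i:T_i(z')\le(1+\eta+1/b)R\}$. Its mean size is at most $\Lambda D$, and $u=2H$ gives the size bound. If $x\in A_i$ and $i\notin I(z)$, then

$$T_i(x')\le(1+1/b)R\quad\text{and}\quad\|G_i(x'-z')\|>C_1R.$$

These two events are independent, and $\|x'-z'\|\le2$. By Markov's inequality, their joint probability is at most $ep\cdot4b/(C_1R)^2\le\delta p/4$. Now take $u=3H$ and a union bound over pairs of net points.

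**(P3)** *For any $s\ge2$ points, at most $3s^2\Lambda pD+2sH$ filters contain two of them at distance greater than $L$.*

If $\|x-y\|>L$, the coordinates of $G_i(x'-y')/\Gamma$ are independent Gaussians with variance $v\ge\ln(3/\eta)$. Modulo 1, each has density at most

$$1+2\sum_{l\ge1}e^{-2\pi^2l^2v}\le1+\eta.$$

So $T_i(x')$ and $T_i(y')$ are both at most $(1+1/b)R$ with probability at most $(ep)^2(1+\eta)^b\le e\Lambda p^2$. Sum over the pairs and take $u=2sH$. There are at most $e^{sH}$ tuples of net points.

The total failure probability is at most $0.1+5e^{-H}<1/2$. We fix a successful outcome.

*Proof of (b).* Let $a_i=\pi(A_i)$. Call $i$ *heavy* if $a_i\ge\theta:=\delta/(k\Lambda)$, and *light* otherwise. By (P1) and (P2),

$$\sum_i\pi(A_i\cap Y)\ge\frac D{32},\qquad\sum_{i\text{ light}}\pi(A_i\cap Y)\le3k\Lambda D\theta+\delta D=4\delta D.\tag{11}$$

For heavy $i$, let $f_i$ be the probability that two independent draws from $\pi(\cdot\mid A_i)$ are more than $L$ apart. Consider the heavy indices with $2^{-h}\le a_i<2^{1-h}$, for an integer $h\ge0$.

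Draw two independent lists of $2^h$ points from $\pi$, so that there are $s=2^{h+1}<4/\theta$ points in total. Each list meets $A_i$ with probability at least $1-1/e$. Given that both do, their first points in $A_i$ are independent draws from $\pi(\cdot\mid A_i)$. Thus $A_i$ contains a pair at distance greater than $L$ with probability at least $f_i/3$.

Taking expectations in (P3) and using $a_i<4/s$, we see that these indices contribute at most $36s\Lambda pD+24H$ to $\sum a_if_i$. Summing over $h$ gives

$$\sum_{i\text{ heavy}}a_if_i\le\frac{288\Lambda pD}{\theta}+24H\log_2(4/\theta)\le\delta D.\tag{12}$$

The last step uses $\Lambda p/\theta\le e^4c_0/\delta$ and $\log_2(4/\theta)=O(\ell_0)$, together with the choices of $c_0$ and $C_2$.

For heavy $i$, the integrand in (b) is at least

$$1-\frac{2\pi(A_i\setminus B(x,L))}{a_i}-\frac{2\tau}{a_i}.$$

Its integral over $A_i\cap Y$ is therefore at least $\pi(A_i\cap Y)-2a_if_i-2\tau$. By (11), (12) and $\tau N=\delta D$, the sum in (b) is at least $D/32-8\delta D=D/64$. ∎
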